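\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\old}{\mathrm{o}}
\newcommand{\new}{\mathrm{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\defcitealias{BK}{BK}

\title{The Price of Retention:\\ Sharp Learning Times for Reverse-KL Post-Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-mode Gaussian model of post-training, \citet{BK} showed that reverse KL pulls only weakly on a correct old component, and that gradient flow converges exponentially fast near the target. We determine how long the flow takes to reach small loss when it starts from the old model. Let $\delta$ be the mode separation and $\eps\asymp e^{-\delta^2/8}$ the drift signal on the old mean. With the old mean frozen and initial old weight $\beta_0$, the learning time is
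\[
(4+o(1))\,\frac{1-\beta_0}{\beta_0}\,\frac{1}{\delta\eps^{3}}\qquad(\delta\to\infty)
\]
in every dimension. Small drift is thus paid for at its \emph{third} power. A lower bound of the same order holds for every $f$-divergence of positive, bounded curvature. For reverse KL, the best initial weight lowers the power to $2$ and no further. Training both means gives the power $5/2$, again with an exact constant, and it is the initially heavier component that leaves for the new mode. Forward KL with replay reaches the same target from the same start in time $O(\log\delta)$. The proofs combine a nearly conserved quantity on the initial plateau with a gradient inequality, losing only a polynomial in $\delta$, for the rest of the trajectory.
\end{abstract}

\section{Introduction}

Post-training should add a new behavior to a model and keep an old one. \citet{chen} proposed to study this task with a mixture of two modes, and \citet{BK}, henceforth \citetalias{BK}, developed the theory for Gaussian modes at Mahalanobis distance $\delta$. Two of their results support the use of reverse KL, the objective behind KL-regularized RL. Their Theorem~2.3 bounds the gradient on a correct old mean by overlap terms that decay like $e^{-\delta^2/8}$. Their Theorem~2.4 freezes the old mean and proves exponential convergence from a neighborhood of the target.

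Post-training starts from the old model, which is far from that neighborhood. If the new component begins as a copy of the old one, the signal that moves it is the same overlap term that measures drift. Retention and learning then depend on one small number $\eps$, and we ask:
\begin{center}
\emph{If the drift signal on the old mode is $\eps$,\\ how long does reverse KL take to learn the new mode?}
\end{center}

The natural guesses are time $1/\eps$ and permanent mode collapse. We show that both are wrong. The flow of \citetalias{BK} does learn the new mode, at a time of order $1/(\delta\eps^3)$. During almost all of this time it \emph{removes} weight from the new component, whose odds fall linearly to nearly zero. Only then does that component travel to the new mode. We find the leading constant, so the burn-in missing from the local convergence theorem is determined up to a factor $1+o(1)$.

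We also determine what three natural changes can achieve: tuning the initial weight, training the old mean, and changing the divergence. Table~\ref{tab} summarizes the answers.

\begin{table}[t]
\centering\small
\def\arraystretch{1.3}
\begin{tabular}{|l|l|l|l|l|}
\hline
Objective & Old mean & Initial weight & Learning time & Result\\ \hline\hline
Reverse KL & frozen & fixed & $\Theta(\delta^{-1}e^{3\delta^2/8})$ & Theorem~\ref{thm:cube}(A)\\ \hline
Reverse KL & frozen & best possible & $e^{\delta^2/4+O(\log\delta)}$ & Theorem~\ref{thm:cube}(B)\\ \hline
Reverse KL & trained & fixed, $\ne1/2$ & $\Theta(\delta^{-7/2}e^{5\delta^2/16})$ & Theorem~\ref{thm:free}\\ \hline
Bounded-curvature $D_f$ & frozen & fixed & $\Omega(\delta^{-1}e^{3\delta^2/8})$ & Theorem~\ref{thm:f}\\ \hline
Forward KL with replay & frozen & fixed & $O(\log\delta)$ & Proposition~\ref{prop:fwd}\\ \hline
\end{tabular}
\caption{Time to learn the target mixture, starting from the old model. The first and third rows come with exact leading constants. The third and fifth assume $\Sigma=I$.}
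\label{tab}
\end{table}

\subsection{Intuition via Moment Matching}\label{sec:int}

The following heuristic explains the exponents and is not used in the proofs. Put the old mode at $0$ and the new mode at $\delta$ on the line. Let the new component have weight $w$ and a small mean $m$. The loss is then below its initial value by about
\[
\eps\,wm-\tfrac12(wm)^2+\tfrac14\delta\eps\,wm^2 .
\]
The first two terms are optimized quickly: the mean $wm$ of the model moves to $\eps$, which exhausts the signal of order $\eps$. Along the valley $wm=\eps$, the only term that varies is $\delta\eps^3/(4w)$. The flow therefore slides toward $w=0$ at a speed of order $\delta\eps^3$.

If both means move, the model can also adjust its variance. It splits the two means by about $\sqrt{\delta\eps}$, after which only the third moment drives the weights. That moment has size $(\delta\eps)^{3/2}$ and coefficient of order $\delta^2\eps$, which gives the speed $\delta^{7/2}\eps^{5/2}$.

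\subsection{Related Works}

The model, the drift identity and the bounded-curvature class of divergences are taken from \citetalias{BK}, who do not bound the time needed to reach their local basin. Vanishing gradients in RL fine-tuning were studied in a different setting by \citet{razin}.

The closest work on reverse-KL dynamics is by \citet{sol}. They observed a long transient in which one weight nearly vanishes and later recovers. For means constrained to a sphere and a different parameterization of the weights, they estimated its duration heuristically as $O(e^{\delta^2/4})$ in our notation. \citet{fog} analyze annealing as a remedy for mode collapse, and use overlap asymptotics like those in our Lemma~\ref{lem:g}.

For the likelihood objective, \citet{bal} prove that population EM with free weights converges globally in one dimension, without a rate. In a three-component example, they show that the \emph{linearized} dynamics leave a saddle in time inverse to the first power of an overlap. Their simulations also show a component shedding weight before it relocates. We determine the duration of a complete nonlinear trajectory. In our setting the linear instability accounts for a vanishing fraction of that duration (Step~3 in the proof of Theorem~\ref{thm:free}).

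Three of our tools have earlier sources. Plateaus and slow manifolds near duplicated components are a classical topic \citep{amari,wei,park}. The quantity $z$ in \eqref{eq:z} is a logit analogue of the balancedness invariants of homogeneous models \citep{du}. Lemma~\ref{lem:cross} is a quantitative version of the variation-diminishing argument \citep{karlin}, which \citet{bal} use qualitatively to classify stationary points. We know of no earlier derivation of the exponents $3$ and $5/2$.

\section{Learning Times in the Two-Mode Model}

All proofs are in Appendix~\ref{app}.

\subsection{The Model and the Copy Initialization}

Let $p_\old=\mathcal N(\mu_\old,\Sigma)$ and $p_\new=\mathcal N(\mu_\new,\Sigma)$ on $\R^d$, and let $\delta=\|\mu_\new-\mu_\old\|_{\Sigma^{-1}}$. For $\alpha\in(0,1)$, the target, the learner and the loss are
\[
p_\alpha=\alpha p_\old+(1-\alpha)p_\new,\qquad
q=\beta\,\mathcal N(m_\old,\Sigma)+(1-\beta)\,\mathcal N(m_\new,\Sigma),\qquad
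L=\KL(q\|p_\alpha).
\]
As in \citetalias{BK}, $\beta=\sigma(\phi)$ with $\sigma$ the logistic function, and training is Euclidean gradient flow in $\phi$ and the trainable means.

\begin{definition}[Copy Initialization and Learning Time]
The \emph{copy initialization} is $m_\old(0)=m_\new(0)=\mu_\old$ and $\beta(0)=\beta_0$, so that $q_0=p_\old$. For $\eta\in(0,\log(1/\alpha))$, the \emph{learning time} is $T_\eta=\inf\{t:\KL(q_t\|p_\alpha)\le\eta\}$.
\end{definition}

The initial loss is $\log(1/\alpha)-o(1)$, so this range of $\eta$ covers every constant amount of progress. We express times through the \emph{drift signal}
\begin{equation}\label{eq:eps}
\eps:=\delta\;\E_{Y\sim p_\old}\!\left[\frac{(1-\alpha)p_\new(Y)}{p_\alpha(Y)}\right]
=(1+o(1))\sqrt{\frac{\pi(1-\alpha)}{2\alpha}}\;e^{-\delta^2/8}.
\end{equation}
By Theorem~2.3 of \citetalias{BK}, $\|\nabla_{m_\old}L\|_\Sigma=\beta_0\eps$ at the copy initialization. The asymptotic formula, proved in Lemma~\ref{lem:g}, shows that the exponent in their drift bound is sharp.

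Throughout, $\alpha$ and $\eta$ are fixed, the spectrum of $\Sigma$ lies in a fixed interval $[1/\Lambda,\Lambda]$, and $\delta\to\infty$. Positive constants $c,C$ and all asymptotic notation may depend on the fixed quantities, but not on $d$.

\subsection{With the Old Mean Frozen, Learning Takes the Inverse Cube of the Drift}

We first consider the flow in Theorem~2.4 of \citetalias{BK}.

\begin{theorem}[Cube Law]\label{thm:cube}
Keep $m_\old=\mu_\old$ and run gradient flow on $L$ in $(\phi,m_\new)$ from the copy initialization.

\medskip\noindent\textbf{(A)} Fix $\underline\beta\in(0,1)$. Uniformly over $\beta_0\in[\underline\beta,\,1-\delta^3\eps]$,
\[
T_\eta=(4+o(1))\,\frac{1-\beta_0}{\beta_0}\,\frac1{\delta\eps^3}+O\!\left(\frac{\delta^{20}}{\eps^{2}}\right).
\]
In particular, for fixed $\beta_0$,
\[
T_\eta=(4+o(1))\,\frac{1-\beta_0}{\beta_0}\left(\frac{2\alpha}{\pi(1-\alpha)}\right)^{3/2}\frac{e^{3\delta^2/8}}{\delta}.
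\]

\noindent\textbf{(B)} Uniformly over $\beta_0\in(0,1)$, we have $T_\eta\ge c\,\delta^{-4}\eps^{-2}$. Hence $\inf_{\beta_0}T_\eta=e^{\delta^2/4+O(\log\delta)}$.
\end{theorem}

The leading term does not depend on $\eta$. On this time scale the loss curve is a step, which drops from $\log(1/\alpha)$ to $0$ at one instant. The leading term is also proportional to the initial odds of the new component, so reserving more mass for the new behavior delays learning it. The best exponent is attained by starting that component with exponentially small weight.

\subsection{Training the Old Mean Gives the Exponent Five Halves}

\begin{theorem}[Five-Halves Law]\label{thm:free}
Let $\Sigma=I$, fix $\beta_0\ne1/2$, and put $w_0=\max\{\beta_0,1-\beta_0\}$. Run gradient flow on $L$ in $(\phi,m_\old,m_\new)$ from the copy initialization.

\medskip\noindent\textbf{(A)} The learning time is
\[
T_\eta=\big(192\sqrt2+o(1)\big)\,\frac{\arcsin\sqrt{w_0}}{\delta^{7/2}\,\eps^{5/2}}.
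\]

\noindent\textbf{(B)} For large $\delta$, the initially lighter component stays within $e^{-\delta^2/900}$ of $\mu_\old$ and keeps weight at least $\min\{\alpha/4,(1-w_0)/2\}$ at all times. The weight of the initially heavier component falls to $O(\delta^5\eps)$ before time $T_\eta$, and at time $T_\eta$ its mean is within $O(1)$ of $\mu_\new$.
\end{theorem}

For $\beta_0=1/2$, symmetry keeps the two means equal forever. For other fixed weights, Theorems~\ref{thm:cube} and~\ref{thm:free} show that freezing the old mean slows learning by the factor $e^{\delta^2/16+O(\log\delta)}$.

Part~(B) also limits what a pointwise drift bound can certify. If $\beta_0>1/2$, the old mean starts out correct, with gradient norm at most $\eps$. Nevertheless its component loses nearly all its weight and moves a distance $\delta-O(1)$. Bounded drift in the sense of Definition~2.2 of \citetalias{BK} therefore does not bound the displacement of that parameter. The distribution still retains the old mode, because the other component takes it over.

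\subsection{Other Divergences and Replay}

Theorem~C.1 of \citetalias{BK} extends their drift bound to divergences $D_f(q\|p)=\int p\,f(q/p)$ with $tf''(t)$ bounded. Examples are the Jensen--Shannon divergence and triangular discrimination. The cubic lower bound extends as well.

\begin{theorem}[Cubic Lower Bound for Bounded Curvature]\label{thm:f}
Fix $\beta_0\in(0,1)$ and $f\in C^2(0,\infty)$ with $0<tf''(t)\le C_f$ for all $t>0$. Keep $m_\old=\mu_\old$ and run gradient flow on $D_f(q\|p_\alpha)$ in $(\phi,m_\new)$ from the copy initialization. For large $\delta$,
\[
\|m_\new(t)-\mu_\old\|\le C\eps\qquad\text{for all }t\le c/(\delta\eps^3).
\]
In particular, $T_\eta\ge c/(\delta\eps^3)$.
\end{theorem}

The importance-weighted replay in Lemma~2.3 of \citetalias{BK} leaves the expected gradient unchanged, so its population flow obeys Theorem~\ref{thm:cube}. Forward KL with replay fraction $\alpha$, as in their Lemma~2.2(B), has the same optimum as reverse KL and reaches it much sooner.

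\begin{proposition}[Forward KL with Replay]\label{prop:fwd}
Let $\Sigma=I$, fix $\beta_0\in(0,1)$, and keep $m_\old=\mu_\old$. Gradient flow on $\KL(p_\alpha\|q)$ in $(\phi,m_\new)$ from the copy initialization has $T_\eta\le(1-\alpha)^{-1}\log\delta+O(1)$.
\end{proposition}

Forward KL requires samples of the new behavior, so the two methods use different information. The comparison shows that the model class and the initialization alone do not force a plateau.

\section{Conclusion}

In the two-mode model, the overlap that limits drift under reverse KL also sets the learning time. Up to powers of $\delta$, that time is $\eps^{-3}$ with the old mean frozen, $\eps^{-5/2}$ with it trained, and $\eps^{-2}$ with it frozen and the initial weight tuned. All three exponents are sharp. Our results concern population gradient flow at large separation, and we have not optimized the factor $\delta^{20}$. We leave open how minibatch noise and adaptive preconditioning change the exponents.

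\appendix
\section{Proofs}\label{app}

\subsection{Notation and Basic Estimates}

We take $\delta$ large throughout. Translate, whiten and rotate so that $\mu_\old=0$, $\mu_\new=\delta e_1$, and the covariance is $I$. Let $\varphi_x$ be the density of $\mathcal N(x,I)$, let $\varphi$ be the standard normal density on $\R$, and let $Z$ be standard normal in the appropriate dimension. With $\ell=\log\frac{1-\alpha}{\alpha}$, define on $\R$
\[
\psi(y)=\log\big(1+e^{\delta y-\delta^2/2+\ell}\big),\qquad s(y)=\psi'(y)/\delta,\qquad g(x)=\E\,\psi(x+Z),\qquad \eps_k=g^{(k)}(0).
\]
Then $p_\alpha(y)=\alpha\varphi_0(y)e^{\psi(y_1)}$ and $\eps_1=\eps$. Write the learner as $q=(1-w)\varphi_a+w\varphi_m$, and set
\[
u=\log\frac w{1-w},\qquad m-a=\rho\hat e,\qquad \bar m=(1-w)a+wm,\qquad v=w(1-w)\rho^2,
\]
where $\rho\ge0$ and $\hat e$ is a unit vector. We work with the \emph{gain}
\begin{equation}\label{eq:G}
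G:=\KL(\varphi_0\|p_\alpha)-L=(1-w)g(a_1)+wg(m_1)-g(0)-\KL(q\|\varphi_0).
\end{equation}
The flows exist for all time because their losses are bounded below. Along the reverse-KL flows, $G$ starts at $0$ and is nondecreasing. Since Gaussians maximize entropy for a given covariance,
\begin{equation}\label{eq:kl}
\KL(q\|\varphi_0)=\tfrac12|\bar m|^2+\KL(q\|\varphi_{\bar m})\ge\tfrac12|\bar m|^2+\tfrac12\big(v-\log(1+v)\big).
\end{equation}

\begin{lemma}[Overlap Asymptotics]\label{lem:g}
On $\R$ we have $0<g'\le\delta$ and $0<g''\le\delta g'$. Uniformly for $|x|\le\delta/8$ and $0\le k\le3$, with $\gamma=\frac12-\frac x\delta$,
\begin{equation}\label{eq:gk}
g^{(k)}(x)=\big(1+O(\delta^{-2})\big)\,(\gamma\delta)^{k-1}\varphi(\gamma\delta)\,\frac{\pi e^{\gamma\ell}}{\sin\pi\gamma}.
\end{equation}
Consequently, \eqref{eq:eps} holds and, for $0\le k\le 3$:
\begin{enumerate}
\item[(i)] $\eps_k=(1+O(\delta^{-2}))(\delta/2)^{k-1}\eps$, and $g^{(k)}(x)=(1+O(1/\delta))\eps_k$ for $|x|\le2\delta^{-2}$;
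\item[(ii)] on $[-\delta/8,\delta/8]$ we have $g,g'\le e^{-\delta^2/16}$, $g''\ge\delta g'/3$ and $g'''\ge\delta g''/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claims follow from $\psi'=\delta s$ and $\psi''=\delta^2s(1-s)$. Put $S(\zeta)=\log(1+e^\zeta)$. Substituting $\zeta=\delta(x+Z)-\delta^2/2+\ell$ gives
\[
g^{(k)}(x)=\delta^{k-1}\varphi(\gamma\delta)\int S^{(k)}(\zeta)\,e^{-\gamma(\zeta-\ell)}\,e^{-(\zeta-\ell)^2/(2\delta^2)}\,d\zeta .
\]
For $\gamma\in[3/8,5/8]$, the function $S^{(k)}(\zeta)e^{-\gamma\zeta}$ decays exponentially in both directions, uniformly in $\gamma$. Dropping the last factor therefore changes the integral by $O(\delta^{-2})$. Integration by parts gives $\int S^{(k)}e^{-\gamma\zeta}=\gamma^{k-1}\int\sigma e^{-\gamma\zeta}=\gamma^{k-1}\pi/\sin\pi\gamma$. This proves \eqref{eq:gk}, from which the other claims are read off.
\end{proof}

Define $r(y)=\sigma(\rho y-\rho^2/2+u)$ and $R(x)=\E\,r(x+Z)$ on $\R$, and $V(x)=\E\log\frac{p_\alpha}{q}(x+Z)$ on $\R^d$. Derivatives of $R$ and $V$ are taken in $x$, with $q$ held fixed.

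\begin{lemma}[Gradients]\label{lem:grad}
We have $\nabla_mG=w\nabla V(m)$, $\nabla_aG=(1-w)\nabla V(a)$, $\partial_wG=V(m)-V(a)$, and
\begin{equation}\label{eq:V}
\nabla V(x)=g'(x_1)e_1-a-\rho R(\ip{x-a}{\hat e})\,\hat e .
\end{equation}
Moreover $0\le R'\le\rho R$, $|R''|\le\rho R'$, and
\begin{equation}\label{eq:R}
R(0)\le w\le R(\rho)\le we^{\rho^2},\qquad (1-w)R(0)\le e^{-\rho^2/8},\qquad R(\rho)\ge\tfrac14\min\{1,we^{\rho^2/2}\}.
\end{equation}
Finally,
\begin{equation}\label{eq:barrier}
\partial_wG<0\qquad\text{whenever }|a|\le1,\ \ \rho\ge\delta/10,\ \ 1-w\le\alpha/4 .
\end{equation}
\end{lemma}

\begin{proof}
The gradient formulas follow from $\nabla L=\int(\nabla q)\log(q/p_\alpha)$, and \eqref{eq:V} follows by differentiating $\log(p_\alpha/q)$. The bounds on $R'$ and $R''$ hold already for $r$.

We have $(1-w)R(0)+wR(\rho)=w$ and $R$ is nondecreasing, so $R(0)\le w\le R(\rho)$. By convexity, $1/q\le(1-w)/\varphi_a+w/\varphi_m$, so $R(\rho)=w\int\varphi_m^2/q\le we^{\rho^2}$. By AM--GM, $(1-w)R(0)=\int w(1-w)\varphi_a\varphi_m/q\le\int\sqrt{\varphi_a\varphi_m}=e^{-\rho^2/8}$. Restricting to $Z\ge0$ gives $R(\rho)\ge\frac12\sigma(\rho^2/2+u)$, which implies the last bound in \eqref{eq:R}.

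For \eqref{eq:barrier}, note that $L=-(1-w)V(a)-wV(m)$. Hence, by $p_\alpha\ge\alpha\varphi_0$ and Jensen's inequality,
\[
w\,\partial_wG=-L-V(a)\le\frac{|a|^2}2+\int\varphi_a\log\frac q{\alpha\varphi_a}
\le\frac12+2\log\frac{\sqrt{1-w}+e^{-\rho^2/8}}{\sqrt\alpha}<0.\qedhere
\]
\end{proof}

\subsection{A Gradient Inequality Beyond the Plateau}

The upper bounds require that no slower plateau occurs later in the trajectory. The next lemma shows that the derivatives in the mean and in the weight cannot both nearly vanish. It is uniform in $w$, which will be exponentially small.

\begin{lemma}[Quantitative Single Crossing]\label{lem:cross}
Let $a\in\R$, $w\in(0,1)$ and $\frac12\delta^{-2}\le\rho\le\delta-1/\delta$. Put
\[
A=g'(a+\rho)-\rho R(\rho),\qquad B=\frac1\rho\int_0^\rho\big(g'(a+x)-\rho R(x)\big)\,dx .
\]
Then $\max\{|A|,|B|\}\ge c\,\delta^{-9}g'(a+\rho)$.
\end{lemma}

\begin{proof}
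Let $\tilde s(y)=s(a+y)$ and $F=\delta\tilde s-\rho r$. With $k_1(y)=\varphi(y-\rho)$ and $k_0(y)=\frac1\rho\int_0^\rho\varphi(y-x)\,dx$, we have $A=\int Fk_1$ and $B=\int Fk_0$.

\emph{The function $F$ crosses zero once.} Write $F=F_+-F_-$, where $F_+=\tilde s\,(\delta-\rho r)\ge\tilde s/\delta$ and $F_-=\rho r(1-\tilde s)$. Then
\[
\Big(\log\frac{F_+}{F_-}\Big)'=\delta-\frac{\rho^2r(1-r)}{\delta-\rho r}-\rho(1-r)=\frac{\delta(\delta-\rho)}{\delta-\rho r}\ge\frac1\delta .
\]
So $F$ has a unique zero $y_0$, has the sign of $y-y_0$, and satisfies
\begin{equation}\label{eq:F}
|F(y)|\ge\delta^{-1}\tilde s(y)\big(1-e^{-|y-y_0|/\delta}\big).
\end{equation}

\emph{A combination of the kernels crosses at the same point.} We have $(\log(k_1/k_0))'(y)=\E[\rho-X]>0$, where $X$ has density proportional to $\varphi(y-x)$ on $[0,\rho]$. With $\lambda=k_1(y_0)/k_0(y_0)$, the function $k_1-\lambda k_0$ thus also has the sign of $y-y_0$. For $|y|\le4\delta$, the log-density of $X$ is $5\delta$-Lipschitz on an interval of length at least $\frac12\delta^{-2}$. Its density is therefore at most $4\delta^2$, and
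\begin{equation}\label{eq:k}
(\log(k_1/k_0))'(y)\ge1/(8\delta^2)\qquad(|y|\le4\delta).
\end{equation}
Let $\mathcal E=\{y:|y|\le3\delta,\ |y-y_0|\ge1/(200\delta)\}$. By \eqref{eq:F} and \eqref{eq:k}, on $\mathcal E$ we have
\[
|F|\ge c\,\delta^{-3}\tilde s,\qquad |k_1-\lambda k_0|\ge c\,\delta^{-3}(k_1+\lambda k_0).
\]

\emph{The set $\mathcal E$ carries half the mass.} For $x\in[0,\rho]$, let $\nu_x$ be the probability measure with density proportional to $\tilde s(y)\varphi(y-x)$. Since $\tilde s$ increases and $\tilde s(y)e^{-\delta y}$ decreases, $\nu_x$ lies stochastically between $\mathcal N(x,1)$ and $\mathcal N(x+\delta,1)$. Hence $\nu_x([-3\delta,3\delta])\ge3/4$. Its log-density is $6\delta$-Lipschitz on $[-4\delta,4\delta]$, so its density is at most $6e\delta\le17\delta$ on $[-3\delta,3\delta]$. Thus $\nu_x(\mathcal E)\ge\frac34-\frac{34}{200}\ge\frac12$. The measure $\tilde s\,(k_1+\lambda k_0)\,dy$ is a positive combination of the $\nu_x$, so it too gives $\mathcal E$ at least half its mass.

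Combining these facts,
\[
A-\lambda B=\int|F|\,|k_1-\lambda k_0|\ge c\,\delta^{-6}\int\tilde s\,(k_1+\lambda k_0)
=c\,\delta^{-7}\Big(g'(a+\rho)+\frac\lambda\rho\int_0^\rho g'(a+x)\,dx\Big).
\]
Since $g''\le\delta g'$, the average of $g'$ over $[a,a+\rho]$ is at least $g'(a+\rho)/(1+\delta\rho)$. The right side is therefore at least $c\,\delta^{-9}(1+\lambda)g'(a+\rho)$. The left side is at most $(1+\lambda)\max\{|A|,|B|\}$.
\end{proof}

\begin{lemma}[Gradient Inequality]\label{lem:loj}
Fix $b>0$. Suppose that $\rho\ge\frac12\delta^{-2}$, $1-w\ge b$, $L\ge\eta$, and that one of the following holds:
\begin{enumerate}
\item[(F)] $a=0$, $G\ge\eps^2/4$, and $\nabla$ is the gradient in $(u,m)$;
\item[(T)] $d=1$, $m>a$, $-\delta^{-2}\le a\le2\eps$, $G\ge8\eps^2$, and $\nabla$ is the gradient in $(u,a,m)$.
\end{enumerate}
Then $|\nabla G|\ge c\,\delta^{-10}G$.
\end{lemma}

\begin{proof}
By \eqref{eq:G}, $G\le g(a_1)-g(0)+w(g(m_1)-g(a_1))$. Under (T), $g(a)-g(0)\le4\eps^2$. So in both settings $m_1>a_1$ and
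\begin{equation}\label{eq:Gup}
G\le2w\rho\,g'(m_1)\le2w\rho\delta .
\end{equation}
Let $\vartheta\in[0,\pi/2)$ be the angle between $\hat e$ and $e_1$; it is $0$ under (T). Recall that $\partial_uG=w(1-w)\partial_wG$.

\emph{Case 1: $\rho\ge\delta+1/\delta$.} By \eqref{eq:Gup}, $e^u\ge w\ge\eps^2/(8\rho\delta)$, so $\rho^2/2+u\ge\rho^2/5$. Splitting at $Z=-\rho/10$ gives $1-R(\rho)\le2e^{-\rho^2/200}$. Hence $\ip{\nabla V(m)}{\hat e}\le\delta+|a|-\rho R(\rho)\le-(\rho-\delta)/2$. It follows that $|\nabla G|/G\ge(\rho-\delta)/(4\rho\delta)\ge c\,\delta^{-3}$.

\emph{Case 2: $\rho<\delta+1/\delta$ and $\sin\vartheta\ge\delta^{-6}$.} This occurs only under (F). The component of $\nabla_mG$ orthogonal to $\hat e$ has length $wg'(m_1)\sin\vartheta\ge c\,\delta^{-7}G$. In the remaining cases we may assume $\sin\vartheta<\delta^{-6}$.

\emph{Case 3: $|\rho-\delta|<1/\delta$.} Here $|a|$ and $|m-\delta e_1|$ are at most $2/\delta$. By joint convexity of KL, replacing $w$ by $1-\alpha$ gives loss at most $2\delta^{-2}$. Since $L$ is convex in $w$, we get $|\partial_wL|\ge\eta/2$. Thus $|\partial_uG|\ge cw\ge c\,\delta^{-2}G$.

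\emph{Case 4: (F) and $\rho\le\delta-1/\delta$.} Here $1-\cos\vartheta\le\delta^{-12}$ and $0\le\rho-m_1\le\rho\delta^{-12}$. By \eqref{eq:V} and $g''\le\delta g'$,
\[
\ip{\nabla V(m)}{\hat e}=A+O(\delta^{-10}g'(\rho)),\qquad \partial_wG/\rho=B+O(\delta^{-12}g'(\rho)).
\]
Lemma~\ref{lem:cross} and \eqref{eq:Gup} give $|\nabla G|\ge c\,\delta^{-9}w\min\{1,\rho\}g'(\rho)\ge c\,\delta^{-10}G$.

\emph{Case 5: (T) and $\delta/10\le\rho\le\delta-1/\delta$.} Put $A_0=g'(a)-\rho R(0)$ and $M=\max\{|A|,|B|\}$. Then
\[
V'(m)=A-a,\qquad\partial_wG/\rho=B-a,\qquad V'(a)=A_0-a .
\]
By \eqref{eq:gk}, $g'(a)\le e^{-c\delta^2}g'(\delta/11)\le e^{-c\delta^2}g'(m)$. By \eqref{eq:R}, $\rho R(0)\le Ce^{-\rho^2/8}\rho R(\rho)\le e^{-c\delta^2}(g'(m)+|A|)$. Lemma~\ref{lem:cross} now gives $|A_0|\le M/2$. So one of the three displayed quantities has absolute value at least $M/4$, and $|\nabla G|\ge cwM\ge c\,\delta^{-10}G$.

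\emph{Case 6: (T) and $\rho\le\delta/10$.} On $[a,m]$ write $V''=g''\cdot(1-e^{-Q})$, where $Q(x)=\log\frac{g''(x)}{\rho R'(x-a)}$. Lemmas~\ref{lem:g}(ii) and~\ref{lem:grad} give $Q'\ge\delta/3-\rho\ge\delta/5$. Let $x_0$ minimize $|Q|$ on $[a,m]$. Then
\[
(x-x_0)V''(x)\ge|x-x_0|\,g''(x)\big(1-e^{-\delta|x-x_0|/5}\big)\ge0\qquad(a\le x\le m).
\]
On $[m-\frac12\delta^{-2},m]$ we have $g''\ge c\,\delta g'(m)$, and $|x-x_0|\ge\frac18\delta^{-2}$ on at least half of this interval. Integrating by parts,
\[
c\,\delta^{-4}g'(m)\le\int_a^m(x-x_0)V''(x)\,dx=(m-x_0)V'(m)+(x_0-a)V'(a)-\partial_wG\le\frac{C\delta}w|\nabla G| .
\]
With \eqref{eq:Gup}, this gives $|\nabla G|\ge c\,\delta^{-6}G$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

Here $a=0$, $w=1-\beta$ and $\bar m=wm$. In the whitened coordinates the flow is $\dot u=\partial_uG$, $\dot m=P\nabla_mG$, where $P$ is orthogonally similar to $\Sigma^{-1}$. In particular, $\dot G\ge|\nabla G|^2/\Lambda$ and $|\dot m|^2\le\Lambda\dot G$. Let $\tau$ be the first time at which $\rho=\delta^{-2}$.

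Define the \emph{corrected odds} $z>0$ by
\begin{equation}\label{eq:z}
z+\log z=e^u+u-\tfrac12m^\top P^{-1}m .
\end{equation}
Then $0\le u-\log z\le\Lambda\rho^2/2$, and $z(0)=z_0:=(1-\beta_0)/\beta_0$. Since $\frac d{dt}(e^u+u)=w\,\partial_wG$,
\begin{equation}\label{eq:zdot}
\dot z=-\frac z{1+z}\big(\ip m{\nabla_mG}-w\,\partial_wG\big).
\end{equation}
The bracket would vanish if $G$ depended only on $wm$. This removes the fast motion described in Section~\ref{sec:int}.

\paragraph{Step 1: Estimates on the plateau.}
Since $G\ge0$, \eqref{eq:G} and \eqref{eq:kl} give $\frac12(w\rho)^2\le w\rho\,g'(m_1)$. So at all times
\begin{equation}\label{eq:wr}
w\rho\le2g'(m_1).
\end{equation}
Suppose $\rho\le\delta^{-2}$. Then $|\bar m|\le3\eps$. By \eqref{eq:V}, \eqref{eq:R} and Lemma~\ref{lem:g}(i),
\begin{equation}\label{eq:plat}
\nabla_mG=w\big(\eps e_1-\bar m+O(\eps/\delta)\big),\qquad
G=\tfrac12\eps^2-\tfrac12|\bar m-\eps e_1|^2+O(\eps^2/\delta).
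\end{equation}
The second formula follows by integrating the first along the segment from $0$ to $m$, with $w$ fixed. Also
\[
\ip m{\nabla_mG}-w\,\partial_wG=w\big(m_1g'(m_1)-g(m_1)+g(0)\big)-w\rho\int_0^\rho\big(R(\rho)-R(x)\big)\,dx .
\]
The last term is $O(w^2\rho^4)$, because $R'\le\rho R\le2\rho w$ on $[0,\rho]$. As $z/(1+z)=(1+O(\rho^2))w$, we obtain
\begin{equation}\label{eq:zrate}
\dot z=-\tfrac12\big(1+O(1/\delta)\big)\eps_2\,\bar m_1^2+O(\eps^3/\delta^2)\qquad\text{whenever }\rho\le\delta^{-2}.
\end{equation}

These estimates hold for every $\beta_0$. By \eqref{eq:plat}, $G\le\eps^2$ up to time $\tau$, so $T_\eta\ge\tau$. If $\tau<\infty$, Cauchy--Schwarz gives $\delta^{-4}\le\tau\int_0^\tau|\dot m|^2\le\Lambda\tau\eps^2$. This proves the lower bound in (B). The upper bound in (B) follows from (A) with $\beta_0=1-\delta^3\eps$.

\paragraph{Step 2: Entering the valley.}
Now let $w_0=1-\beta_0\in[\delta^3\eps,1-\underline\beta]$, and put $\bar t=C_1\delta/w_0^2$ for a large constant $C_1$. On $[0,\min\{\tau,\bar t\}]$, \eqref{eq:zrate} gives $|z-z_0|\le C\delta\eps^3\bar t=O(\delta^{-7}z_0)$. On this interval, therefore, $w=(1+o(1))w_0$ and $\rho\le3\eps/w<\delta^{-2}$. Hence $\tau>\bar t$.

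For $t\le\bar t$, as long as $|\bar m-\eps e_1|\ge\eps/\sqrt\delta$, \eqref{eq:plat} gives $\dot G\ge cw_0^2\eps^2/\delta$. Since $G\le\eps^2$, there is a time $t_1\le\bar t$ with $|\bar m-\eps e_1|\le\eps/\sqrt\delta$, provided $C_1$ is large enough. For all $t\ge t_1$ we then have $G\ge\frac12\eps^2-O(\eps^2/\delta)$. By \eqref{eq:plat} and \eqref{eq:zrate},
\begin{equation}\label{eq:valley}
\bar m=\eps e_1+O(\eps/\sqrt\delta),\qquad \dot z=-(1+o(1))\frac{\delta\eps^3}4\qquad\text{whenever }t\ge t_1\text{ and }\rho\le\delta^{-2}.
\end{equation}

\paragraph{Step 3: The length of the plateau.}
Since $z>0$, \eqref{eq:valley} forces $\tau<\infty$. At time $\tau$ we have $w=(1+o(1))\delta^2\eps$, so $z(\tau)=O(z_0/\delta)$. Also $z(t_1)=(1+o(1))z_0$ and $t_1=o(z_0/(\delta\eps^3))$. Therefore
\[
\tau=(4+o(1))\,\frac{z_0}{\delta\eps^3}.
\]

\paragraph{Step 4: After the plateau.}
On any later excursion into $\{\rho\le\delta^{-2}\}$, \eqref{eq:valley} shows that $z$ starts at $(1+o(1))\delta^2\eps$ and decreases. Thus $\rho=|\bar m|/w\ge(1-o(1))\delta^{-2}$ during the excursion. So $\rho\ge\frac12\delta^{-2}$ for all $t\ge\tau$.

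Next, $1-w>\alpha/4$ for all $t\ge\tau$. Indeed, at a first time of equality, \eqref{eq:wr} would give $g'(m_1)\ge\delta^{-2}/8$. Then $\rho\ge\delta/8$ by Lemma~\ref{lem:g}(ii), and $\dot w<0$ by \eqref{eq:barrier}, a contradiction.

Lemma~\ref{lem:loj}(F) therefore applies throughout $[\tau,T_\eta)$. It gives $\dot G\ge c\,\delta^{-20}G^2$, that is, $\frac d{dt}(1/G)\le-c\,\delta^{-20}$. As $G(\tau)\ge\eps^2/4$, we conclude that $0\le T_\eta-\tau\le C\delta^{20}\eps^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

By \eqref{eq:V}, both means stay on the line $\R e_1$, so we may take $d=1$. Let $m$ and $w$ belong to the initially heavier component. The flow is
\[
\dot a=(1-w)V'(a),\qquad\dot m=wV'(m),\qquad\dot u=w(1-w)\big(V(m)-V(a)\big),
\]
with $a(0)=m(0)=0$ and $w(0)=w_0>1/2$.

Let $\Gamma(x)=g(x)-g(0)-x^2/2$ be the gain of the single Gaussian $\varphi_x$. On $|x|\le2\delta^{-2}$ we have $\Gamma''=-1+O(\delta\eps)$, and $\Gamma'(0)=\eps$. So the maximum $\Gamma_*$ on this interval lies in $[0,\eps^2]$ and is attained at a point $\eps+O(\delta\eps^2)$.

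\begin{lemma}[Expansion Near Two Equal Components]\label{lem:exp}
Suppose $|a|\le\delta^{-2}$, $\rho\le\delta^{-2}$ and $G\ge0$. Then $v=O(\delta\eps)$, $G=O(\delta^2\eps^2)$, and
\begin{align}
G&=\Gamma(\bar m)+\big(1+O(1/\delta)\big)\tfrac12\eps_2v-\big(1+O(1/\delta)\big)\tfrac14v^2\label{eq:G1}\\
&=\Gamma(\bar m)+\tfrac14\eps_2^2-\tfrac14(v-\eps_2)^2+O(\eps_2^2/\delta).\label{eq:G2}
\end{align}
For $x$ between $a$ and $m$,
\begin{equation}\label{eq:Vexp}
V'(x)=g'(x)-\bar m+O(\rho v),\quad V''(x)=\eps_2-v+O(\eps_2/\delta),\quad V'''(x)=\big(1+O(1/\delta)\big)\eps_3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ equal $a-\bar m$ with probability $1-w$ and $m-\bar m$ with probability $w$. Then $\E\xi=0$, $\E\xi^2=v$ and $\E|\xi|^3\le\rho v$. Taylor expansion in $\xi$ gives
\[
X(y):=\frac{q(\bar m+y)}{\varphi(y)}-1=\E\,e^{\xi y-\xi^2/2}-1=\frac v2(y^2-1)+O(\rho v\,e^{|y|}).
\]
By Jensen's inequality, $1+X\ge e^{-v/2}\ge\frac12$. Hence $\log(1+X)=X+O(X^2)$ and $(1+X)\log(1+X)=X+X^2/2+O(|X|^3)$. Since $\int X\varphi=0$ and $v\le\rho$,
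\[
\KL(q\|\varphi_{\bar m})=(1+O(\rho))\frac{v^2}4,\qquad \log(1+X(y))=\frac v2(y^2-1)+O(\rho v\,e^{2|y|}).
\]
Expanding $g$ around $\bar m$ in \eqref{eq:G} and using \eqref{eq:kl} gives \eqref{eq:G1}. Together with $G\ge0$ and $\Gamma(\bar m)\le\eps^2$, this yields the bounds on $v$ and $G$, and then \eqref{eq:G2}. Finally,
\[
V(x)=\text{const}+g(x)-\bar mx-\E\log\big(1+X(x-\bar m+Z)\big).
\]
The expectation equals $\frac v2(x-\bar m)^2$ plus the Gaussian convolution of the error term. Differentiating the Gaussian kernel shows that the first three derivatives of this convolution are $O(\rho v)$. Lemma~\ref{lem:g}(i) now gives \eqref{eq:Vexp}.
\end{proof}

\paragraph{Step 1: The heavier component moves ahead.}
Let $t\le t_0:=\delta^2$. As long as $|a|,|m|\le4\eps$, \eqref{eq:Vexp} gives $V'=\eps-\bar m+O(\delta\eps^2)$ between $a$ and $m$. Hence $\dot u=O(\eps^2)$ and $w=w_0+O(\delta^2\eps^2)$. With $h=\eps-(1-w_0)a-w_0m$, this gives
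\[
(\dot a,\dot m)=(1-w_0,w_0)\,h+O(\delta\eps^2).
\]
Put $\kappa=w_0^2+(1-w_0)^2\ge\frac12$. Solving,
\[
h=\eps e^{-\kappa t}+O(\delta\eps^2),\qquad (a,m)=(1-w_0,w_0)\,\frac{\eps(1-e^{-\kappa t})}\kappa+O(\delta^3\eps^2).
\]
So the bound $|a|,|m|\le4\eps$ persists up to $t_0$. At that time, $0<a<2\eps$, $m-a\asymp\eps$ and $\bar m=\eps+O(\delta\eps^2)$. Thus $\Gamma(\bar m)=\Gamma_*-O(\delta^2\eps^4)$. By \eqref{eq:G1} and the monotonicity of $G$,
\begin{equation}\label{eq:gap}
G(t)-\Gamma_*\ge c\,\delta\eps^3\qquad(t\ge t_0).
\end{equation}

\paragraph{Step 2: A trapping region.}
Let $b=\min\{\alpha/4,(1-w_0)/2\}$. Let $t_\dagger$ be the first time after $t_0$ at which one of the inequalities
\[
m>a,\qquad-e^{-\delta^2/900}<a<2\eps,\qquad1-w>b
\]
fails. Up to $t_\dagger$, if $\rho\le\delta/10$, then $\KL(q\|\varphi_0)\le g(m)\le e^{-\delta^2/16}$. By \eqref{eq:kl}, this gives
\begin{equation}\label{eq:vsmall}
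v\le Ce^{-\delta^2/32},\qquad\text{and so}\qquad\rho R(0)\le\rho w\le\sqrt{v/b}\le Ce^{-\delta^2/64}.
\end{equation}
If instead $\rho\ge\delta/10$, then $\rho R(0)\le\rho e^{-\rho^2/8}/b$. In both cases $\rho R(0)<e^{-\delta^2/900}$.

It follows that $V'(a)=g'(a)-a-\rho R(0)$ is positive at the lower limit for $a$ and negative at the upper limit, so neither limit is reached. The equality $m=a$ would give $G\le\Gamma_*$, contradicting \eqref{eq:gap}. The equality $1-w=b$ cannot be reached with $\rho\ge\delta/10$, by \eqref{eq:barrier}. Using \eqref{eq:vsmall} once more, we conclude:
\begin{equation}\label{eq:exit}
\text{if }t_\dagger<\infty,\text{ then at time }t_\dagger\text{ we have }1-w=b\text{ and }\rho<\tfrac12\delta^{-2}.
\end{equation}
In Steps 3 and 4 all times lie in $[t_0,t_\dagger]$, and we show along the way that $t_\dagger=\infty$.

\paragraph{Step 3: Entering the valley.}
Let $\tau$ be the first time at which $\rho=\delta^{-2}$, and put $\Theta=\arcsin\sqrt w$. The trapezoid rule gives, for some $x\in[a,m]$,
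\[
V(m)-V(a)=\frac\rho2\big(V'(a)+V'(m)\big)-\frac{\rho^3}{12}V'''(x).
\]
Since $\dot\Theta=\frac12\sqrt{w(1-w)}\,\dot u$, this becomes
\[
\dot\Theta=\frac{\sqrt v}4\big(w\dot a+(1-w)\dot m\big)-\frac{v^{3/2}}{24}V'''(x).
\]
On a time interval $[t,t']$ throughout which $\rho\le\delta^{-2}$, we have $\int_t^{t'}(\dot a^2+\dot m^2)\le G(t')=O(\delta^2\eps^2)$. Cauchy--Schwarz and Lemma~\ref{lem:exp} then give
\begin{equation}\label{eq:Th}
\Theta(t')-\Theta(t)=-(1+o(1))\frac{\eps_3}{24}\int_t^{t'}v^{3/2}+O\big((\delta\eps)^{3/2}\sqrt{t'-t}\big).
\end{equation}
Up to time $\min\{\tau,t_\dagger,\eps^{-2}\}$, it follows that $w=w_0+o(1)$, and hence $\rho=O(\sqrt{\delta\eps})$. By \eqref{eq:exit}, both $\tau$ and $t_\dagger$ exceed $\eps^{-2}$.

Let $t_1$ be the first time after $t_0$ at which both $|v-\eps_2|$ and $|\bar m|$ are at most $\eps_2/\sqrt\delta$. For $t<\min\{t_1,\eps^{-2}\}$, \eqref{eq:Vexp} leaves two possibilities.
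\begin{itemize}
\item If $|v-\eps_2|>\eps_2/\sqrt\delta$, then $|V'(m)-V'(a)|\ge\rho\eps_2/(2\sqrt\delta)$, so $\dot G\ge cv\eps_2^2/\delta$.
\item If $|\bar m|>\eps_2/\sqrt\delta$, then $|V'(m)|\ge\eps$, so $\dot G\ge c\eps^2$.
\end{itemize}
By \eqref{eq:G1}, $G-\Gamma_*\le\eps_2v=O(\delta^2\eps^2)$. So in both cases $\dot G\ge c\eps(G-\Gamma_*)$. With \eqref{eq:gap}, this shows that $t_1=O(\eps^{-1}\log(1/\eps))$.

For $t\ge t_1$, \eqref{eq:G2} and monotonicity give $G\ge\frac14\eps_2^2-O(\eps_2^2/\delta)\ge8\eps^2$. Applying \eqref{eq:G2} again, with $\Gamma(\bar m)\le\eps^2$, we find that $v=(1+o(1))\eps_2$ whenever $t\ge t_1$ and $\rho\le\delta^{-2}$.

\paragraph{Step 4: The length of the plateau.}
Put
\[
\omega=\frac{\eps_2^{3/2}\eps_3}{24}=(1+o(1))\frac{\delta^{7/2}\eps^{5/2}}{192\sqrt2}.
\]
By AM--GM, $(\delta\eps)^{3/2}\sqrt{t'-t}\le\omega(t'-t)/\delta+O(\sqrt{\delta\eps})$. So for $t\ge t_1$, \eqref{eq:Th} becomes
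\begin{equation}\label{eq:Th2}
\Theta(t')-\Theta(t)=-(1+o(1))\,\omega\,(t'-t)+O(\sqrt{\delta\eps}).
\end{equation}
Hence $w\le w_0+o(1)$ up to time $\min\{\tau,t_\dagger\}$, and this time is finite because $\Theta>0$. By \eqref{eq:exit}, $\tau<t_\dagger$.

At any time $t\ge t_1$ with $\rho=\delta^{-2}$, the relations $v=(1+o(1))\eps_2$ and $1-w\ge b$ give
\[
w=(1+o(1))\delta^4\eps_2=O(\delta^5\eps),\qquad\Theta=(1+o(1))\delta^2\sqrt{\eps_2}.
\]
In particular $\Theta(\tau)=o(1)$, and \eqref{eq:Th2} on $[t_1,\tau]$ yields
\[
\tau=(1+o(1))\,\omega^{-1}\arcsin\sqrt{w_0}.
\]
On a later excursion into $\{\rho\le\delta^{-2}\}$, \eqref{eq:Th2} gives $\Theta\le(1+o(1))\delta^2\sqrt{\eps_2}$. Thus $\rho\ge\sqrt v/\Theta\ge\frac12\delta^{-2}$ during the excursion. So $\rho\ge\frac12\delta^{-2}$ after time $\tau$, and \eqref{eq:exit} shows that $t_\dagger=\infty$.

\paragraph{Step 5: After the plateau.}
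We have $T_\eta\ge\tau$, because $G=o(1)$ up to time $\tau$. Lemma~\ref{lem:loj}(T) applies on $[\tau,T_\eta)$ and gives $T_\eta-\tau\le C\delta^{20}\eps^{-2}=o(\tau)$, as before. This proves (A).

For (B), only the location of $m$ at time $T_\eta$ remains. At that time, Jensen's inequality gives
\[
e^{-\eta/2}\le\int\sqrt{qp_\alpha}\le\sqrt\alpha+e^{-(\delta-a)^2/8}+e^{-(\delta-m)^2/8}.
\]
Since $e^{-\eta/2}>\sqrt\alpha$ and $a=o(1)$, we get $|m-\delta|=O(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:f}}

Use the coordinates of Appendix~\ref{app:cube}, but now put
\[
G=D_f(\varphi_0\|p_\alpha)-D_f(q\|p_\alpha),\qquad h=f'(1/\alpha)-f'(q/p_\alpha),\qquad V(x)=\E\,h(x+Z).
\]
The curvature bound says that $f'(t)$ is $C_f$-Lipschitz in $\log t$. Since $q/p_\alpha=\alpha^{-1}(q/\varphi_0)e^{-\psi}$,
\begin{equation}\label{eq:h}
|h(y)|\le C_f\big(|\ip my-\rho^2/2|+\psi(y_1)\big).
\end{equation}
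We may therefore differentiate under the integral. This gives $\nabla_mG=w\nabla V(m)$ and $\partial_wG=V(m)-V(0)$, and \eqref{eq:zdot} still holds. Assume for now that $0<\rho\le\delta^{-2}$.

We first show that $G\ge0$ implies $w\rho\le C\eps$. Expanding $f(q/p_\alpha)$ to first order around $\varphi_0/p_\alpha$,
\[
-G=w\big(W(m_1)-W(0)\big)+\int p_\alpha\,\mathcal B,\qquad W(x)=\E f'\big(e^{-\psi(x+Z)}/\alpha\big),
\]
where $\mathcal B\ge0$ is the Taylor remainder. We have $|W'|\le C_fg'\le C\eps$ between $0$ and $m_1$. The set $\{y:|y_1|\le3,\ 1\le\ip y{\hat e}\le2\}$ has $p_\alpha$-measure at least $\alpha/10$. On it, $\varphi_0/p_\alpha\in[1/(e\alpha),1/\alpha]$ and $q/\varphi_0-1\in[w\rho/2,1]$. Since $f''$ is positive and continuous, $\mathcal B\ge c(w\rho)^2$ on this set. Hence $G\le C\eps w\rho-c(w\rho)^2$, which proves the claim.

Next, for $|x|\le\delta^{-2}$, differentiating the Gaussian kernel and using \eqref{eq:h} gives
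\[
|\hat e^\top\nabla^2V(x)\hat e|=\big|\E\big[(\ip{\hat e}Z^2-1)h(x+Z)\big]\big|
\le C\rho+C\,\E\big[(1+Z_1^2)\psi(x_1+Z_1)\big].
\]
The last expectation equals $2g(x_1)+g''(x_1)=O(\delta\eps)$. By \eqref{eq:zdot} and Taylor's theorem,
\[
|\dot z|\le\big|\ip m{\nabla V(m)}-V(m)+V(0)\big|\le C\rho^2(\rho+\delta\eps).
\]

Both estimates also hold trivially when $\rho=0$. So as long as $w\ge w(0)/2$ and $\rho\le\delta^{-2}$, we have $\rho\le C\eps$ and $|\dot z|\le C\delta\eps^3$. This period can end only with $w=w(0)/2$, which requires $z$ to change by a positive constant. It therefore lasts at least $c/(\delta\eps^3)$. During it, $\KL(q\|p_\alpha)\ge\log(1/\alpha)-o(1)$ by \eqref{eq:G}. \qed

\subsection{Proof of Proposition~\ref{prop:fwd}}

By symmetry we may take $d=1$, with $a=0$ and $w=1-\beta$. While $m=\rho\ge0$, the flow is $\dot u=\E_{p_\alpha}r-w$ and $\dot m=\E_{p_\alpha}[r(Y)(Y-m)]$. Gaussian integration by parts gives
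\[
\dot m=(1-\alpha)\big(\delta R(\delta)-m\,\E_{\varphi_\delta}r^2\big)-\alpha m\,\E_{\varphi_0}r^2 .
\]
Let $m_*=(1-\alpha)\delta/4$. For $0\le m\le m_*$, we use $r^2\le r$ and $R(0)\le w\le R(\delta)$ to get $\dot m\ge w(1-\alpha)\delta/2$. Since $|\dot u|\le1$, the mean reaches $m_*$ in time $O(1/\delta)$, and then $w=w(0)+o(1)$.

Fix a compact interval $J\subset(0,1)$ with $w(0)$ and $1-\alpha$ in its interior. On $\{w\in J,\ m_*\le m\le\delta+1\}$, Gaussian tail bounds give $R(0)\le e^{-c\delta^2}$ and $1-R(\delta)\le e^{-c\delta^2}$. On this region, therefore,
\[
\dot m=(1-\alpha)(\delta-m)+O(e^{-c\delta^2}),\qquad\dot u=1-\alpha-w+O(e^{-c\delta^2}).
\]
So the region is invariant, and $(w,m)$ is within any fixed distance of $(1-\alpha,\delta)$ after time $(1-\alpha)^{-1}\log\delta+O(1)$. The claim follows from the log-sum inequality
\[
\KL(q\|p_\alpha)\le w\log\frac w{1-\alpha}+(1-w)\log\frac{1-w}\alpha+\frac w2(m-\delta)^2 ,
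\]
whose right side is at most $\eta$ once that distance is small enough. \qed

\end{document}
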